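\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Isc}{I_{\mathrm{sc}}}
\newcommand{\Ism}{I_{\mathrm{sm}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

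\title{A classification of worst-case convergence rates for the Jacobi-Proximal Alternating Direction Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Jacobi-Proximal ADMM for linearly constrained multi-block convex problems that have a KKT point. The parameters are constant and satisfy a standard convergence condition. Choi and Choi proved linear convergence when all blocks are strongly convex and smooth. We fix arbitrary constraint matrices, prescribe which blocks are strongly convex and which are smooth, and determine the worst-case KKT residual of the $k$-th iterate. There are exactly three possibilities: geometric decay, order $1/k$, and order $1/\sqrt{k}$. Two rank conditions are necessary and sufficient for the first. The third occurs precisely when an explicit bilinear system has a solution of a certain kind, which is NP-hard to decide. In particular, the residual is $O(1/k)$, without any rank condition, if each block is strongly convex, or smooth, or one-dimensional. The same classification holds for the classical two-block ADMM with full column rank matrices and any penalty parameter.
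\end{abstract}

\section{Introduction}\label{sec-1}
Let $f_i:\R^{n_i}\to(-\infty,+\infty]$ be convex, $A_i\in\R^{m\times n_i}$ and $c\in\R^m$. The subject of this paper is the $N$-block problem
\begin{equation}\label{eq-problem}
\min_{x_1,\dots,x_N}\ \sum_{i=1}^N f_i(x_i)\qquad\text{subject to}\qquad \sum_{i=1}^N A_ix_i=c .
\end{equation}
We write $A=[A_1\ \cdots\ A_N]$, $n=\sum_i n_i$ and $f(x)=\sum_i f_i(x_i)$. The augmented Lagrangian with penalty parameter $\rho>0$ is
\[
\mathcal L_\rho(x;\lambda)=f(x)-\ip{\lambda}{Ax-c}+\frac\rho2\|Ax-c\|^2 .
\]
The Jacobi-Proximal ADMM of He, Xu and Yuan \cite{HXY} and Deng, Lai, Peng and Yin \cite{DLPY} minimizes $\mathcal L_\rho$ in all blocks at once. It is stabilized by symmetric proximal matrices $P_i$ and a damping parameter $\gamma$; see Algorithm~\ref{algo}.

\begin{algorithm}[ht]
\caption{Jacobi-Proximal ADMM}\label{algo}
\begin{algorithmic}[1]
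\State Choose $x^0$ and $\lambda^0$.
\For{$k=1,2,\dots$}
\State For all $i$ in parallel, let $x_i^k$ minimize
\[
\mathcal L_\rho\big(x_1^{k-1},\dots,x_{i-1}^{k-1},x_i,x_{i+1}^{k-1},\dots,x_N^{k-1};\lambda^{k-1}\big)+\tfrac12(x_i-x_i^{k-1})^\top P_i(x_i-x_i^{k-1}).
\]
\State Set $\lambda^k=\lambda^{k-1}-\gamma\rho(Ax^k-c)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Two extreme cases are understood. For merely convex $f_i$, the squared step length is $o(1/k)$ \cite{DLPY}, so the KKT residual is $o(1/\sqrt k)$. If every $f_i$ is strongly convex and smooth and $A$ has full row rank, the convergence is linear, as shown by Choi and Choi \cite{CC}. Most applications lie in between: some blocks are strongly convex, some are smooth, and some are neither. The literature on ADMM treats this situation by listing \emph{scenarios}, that is, combinations of strong convexity, smoothness and rank assumptions that suffice for linear convergence. Many of them are collected in \cite[Tables~1 and~2]{CC}. Such lists do not say which assumptions are necessary, or what the rate is when they fail.

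We answer both questions for every scenario. The answer depends on two subspaces. The first, $\cX$, consists of the vectors in $\ker A$ that vanish on the strongly convex blocks. The second, $\cY$, consists of the vectors in $\ran A^\top$ that vanish on the smooth blocks. We call a scenario \emph{resonant} if some $u\in\cX$ and $w\in\cY$ are orthogonal in every block and are both nonzero in at least one common block. Table~\ref{tab} gives the result.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Ref. & Scenario & KKT residual\\
\midrule
\cite{DLPY} & all blocks convex & $o(1/\sqrt k)$ on each problem\\
\cite{CC} & all blocks strongly convex and smooth, $\rank A=m$ & $O(\sigma^k)$\\
\midrule
Theorem~\ref{thm-main} & $\cX=\cY=\{0\}$ & $O(\sigma^k)$\\
Theorem~\ref{thm-main} & $\cX\ne\{0\}$ or $\cY\neq\{0\}$, not resonant & $\Theta(1/k)$ in the worst case\\
Theorem~\ref{thm-main} & resonant & $\Theta(1/\sqrt k)$ in the worst case\\
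\bottomrule
\end{tabular}
\caption{Last-iterate rates of Algorithm~\ref{algo}, with $0<\sigma<1$. The residual is not squared. The last three rows cover all scenarios and assume the parameter condition \eqref{eq-param}.}\label{tab}
\end{table}

\subsection{Related works}
Sufficient scenarios for linear convergence were found by Deng and Yin \cite{DengYin} and Davis and Yin \cite{DY17} for two blocks, and by Lin, Ma and Zhang \cite{LMZ} for the multi-block Gauss--Seidel ADMM. Ozaslan, Patrinos and Jovanovi\'c \cite{OPJ} use conditions of the same kind for a multi-block primal-dual flow and show that some of them are necessary. Error bounds give linear convergence for problems with polyhedral structure \cite{HL,YZZ}, with constants that depend on the individual functions. The sufficiency of our two rank conditions is close in spirit to these results, and it is the easiest part of the classification.

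For the proximal point method, Br\'ezis and Lions \cite{BL} obtained the residual rate $1/\sqrt k$ for monotone operators and $1/k$ for subdifferentials. Slow rotations show that the first rate is sharp \cite{GY}. For Douglas--Rachford splitting, the corresponding examples are subspaces meeting at small angles \cite{DY16}. Averaging the iterates of ADMM does not give an $O(1/k)$ KKT residual on general convex problems, whereas Halpern anchoring does \cite{CSYZZ}.

For the unmodified two-block method, a residual of order $1/k$ is known in dimension one \cite{DY16}. It is also known under smoothness or strong convexity of one function when the step size is restricted \cite{DY17,ZAK}. These are the closest precedents of our middle case. We are not aware of an earlier criterion that separates the rates $1/k$ and $1/\sqrt k$.

Several tools are borrowed. The parameter range \eqref{eq-param} is that of He, Ma and Yuan \cite{HMY}, and the reading of ADMM as a proximal point method goes back to Eckstein and Bertsekas \cite{EB}. For scalar blocks, Lemma~\ref{lem-dich} is closely related to the boundedness of scaled projections \cite{Stewart,Todd}. Proposition~\ref{prop-tri} is a weak form of angle-boundedness, a notion studied for nonlinear operators and their semigroups in \cite{BB,BH}. The dyadic summation in Proposition~\ref{prop-rate} is familiar from Young integration \cite{Young}. Lemma~\ref{lem-res} uses the standard reduction of a perturbed matrix to an invariant subspace \cite{Kato}.

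\subsection{Contribution}
Theorem~\ref{thm-main} proves the three rates in Table~\ref{tab}, with matching lower bounds in the two sublinear cases. It applies to Algorithm~\ref{algo} under \eqref{eq-param}, and to the classical two-block ADMM with full column rank matrices. Theorem~\ref{thm-linear} shows that if either rank condition fails, linear convergence fails already on a single problem. Proposition~\ref{prop-test} gives a rank test for resonance when no block is required to be both strongly convex and smooth, and shows that resonance is NP-hard to decide in general.

The main difficulty is the upper bound $O(1/k)$, because the KKT operator is not a subdifferential. We show that, in the absence of resonance, its circulation around any triangle is bounded by the quantity that the algorithm dissipates along the three sides. This inequality takes the place of a potential function.

\subsection{Organization}
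Section~\ref{sec-2} contains the assumptions and the statements, and Section~\ref{sec-3} the proofs. Section~\ref{sec-4} works out the classification for the constraint matrices of the two test models in \cite{CC} and for two blocks. Section~\ref{sec-5} concludes.

\section{Statement of the main result}\label{sec-2}
All norms are Euclidean. For $x\in\R^n$ and $I\subset\{1,\dots,N\}$ we put $x_I=(x_i)_{i\in I}$ and $A_I=[A_i]_{i\in I}$. For $z=(x,\lambda)$, the KKT operator and the KKT residual are
\[
F(z)=\big(\partial f(x)-A^\top\lambda\big)\times\{Ax-c\},\qquad \Res(z)=\dist(0,F(z)).
\]
The set of KKT points is $Z^*=F^{-1}(0)$, and the iterates are $z^k=(x^k,\lambda^k)$.

A \emph{scenario} consists of the matrices $A_1,\dots,A_N$, two arbitrary sets $\Isc,\Ism\subset\{1,\dots,N\}$ and numbers $0<\alpha\le L$. A problem $(f,c)$ is \emph{admissible} for the scenario if it satisfies the following assumption.

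\begin{ass}\label{ass-f}
Each $f_i$ is closed, proper and convex, and $Z^*\neq\emptyset$. For $i\in\Isc$, the function $f_i-\frac\alpha2\|\cdot\|^2$ is convex. For $i\in\Ism$, the function $f_i$ is finite and has an $L$-Lipschitz gradient.
\end{ass}

\begin{ass}\label{ass-m}
The iterates are generated by one of the following methods, with constant parameters and $\rho>0$.
\begin{itemize}
\item[\rm(J)] Algorithm~\ref{algo}, where $D_i=\rho A_i^\top A_i+P_i$ and
\begin{equation}\label{eq-param}
0<\gamma<2,\qquad D:=\diag(D_1,\dots,D_N)\succ\frac{2+\gamma}{4}\,\rho A^\top A .
\end{equation}
\item[\rm(C)] The classical ADMM, where $N=2$ and $D_i=\rho A_i^\top A_i\succ0$ for $i=1,2$. We index its cycle as
\begin{align*}
x_2^k&=\arg\min_{x_2}\mathcal L_\rho(x_1^{k-1},x_2;\lambda^{k-1}),\\
\lambda^k&=\lambda^{k-1}-\rho(A_1x_1^{k-1}+A_2x_2^k-c),\\
x_1^k&=\arg\min_{x_1}\mathcal L_\rho(x_1,x_2^k;\lambda^k).
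\end{align*}
\end{itemize}
\end{ass}

The parameter conditions in \cite{DLPY,CC} imply $D\succ\frac{\rho}{2-\gamma}A^\top A$ by the Cauchy--Schwarz inequality, and hence they imply \eqref{eq-param}.

Define
\[
\cX=\{u\in\ker A:\ u_{\Isc}=0\},\qquad \cY=\{w\in\ran A^\top:\ w_{\Ism}=0\}.
\]
The vanishing of these spaces is expressed by two rank conditions:
\begin{align}
\cX=\{0\}&\iff [A_i]_{i\notin\Isc}\text{ has full column rank},\tag{R1}\label{R1}\\
\cY=\{0\}&\iff \rank A_{\Ism}=\rank A.\tag{R2}\label{R2}
\end{align}
A matrix with no columns has full column rank and rank zero.

\begin{defn}
The scenario is \emph{resonant} if there are $u\in\cX$, $w\in\cY$ and an index $j$ such that
\begin{equation}\label{eq-res}
\ip{u_i}{w_i}=0\quad(1\le i\le N),\qquad u_j\ne0,\qquad w_j\neq0 .
\end{equation}
\end{defn}

The worst-case residual after $k$ iterations is
\[
\cE_k=\sup\big\{\Res(z^k):\ (f,c)\text{ admissible},\ \dist(z^0,Z^*)\le1\big\}.
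\]
Throughout, $C\ge1$ and $\sigma\in(0,1)$ denote constants that depend only on the scenario and the parameters of the method. The same holds for the constants in $O(\cdot)$ in the proofs. The value of $C$ may change from line to line.

\begin{thm}\label{thm-main}
Fix a scenario and suppose that Assumption~\ref{ass-m} holds. Then for all $k\geq1$:
\begin{enumerate}[\rm(i)]
\item If $\cX=\cY=\{0\}$, then $\cE_k\le C\sigma^k$.
\item If $\cX\ne\{0\}$ or $\cY\ne\{0\}$, and the scenario is not resonant, then $\dfrac1{Ck}\le\cE_k\le\dfrac Ck$.
\item If the scenario is resonant, then $\dfrac1{C\sqrt k}\le\cE_k\le\dfrac C{\sqrt k}$.
\end{enumerate}
\end{thm}

The problems that give these lower bounds depend on $k$. For linear convergence we also have a statement about individual problems.

\begin{thm}\label{thm-linear}
Fix a scenario and suppose that Assumption~\ref{ass-m} holds.
\begin{enumerate}[\rm(a)]
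\item If $\cX=\cY=\{0\}$, then $\|z^k-z^*\|\le C\sigma^k\|z^0-z^*\|$ for every admissible problem and every $z^0$, where $z^*$ is the KKT point nearest to $z^0$.
\item Otherwise, for every $\delta>0$ there are an admissible problem and a starting point with
\[
\inf_{k\ge1}k^{\delta}\dist(z^k,Z^*)>0\qquad\text{and}\qquad\sup_{k\geq1}k^{1+\delta}\Res(z^k)=\infty .
\]
\end{enumerate}
\end{thm}

Call block $j$ \emph{critical} if $n_j\ge2$, some $u\in\cX$ has $u_j\ne0$, and some $w\in\cY$ has $w_j\neq0$. This can be checked by computing ranks.

\begin{prop}\label{prop-test}
\begin{enumerate}[\rm(a)]
\item A resonant scenario has a critical block. In particular, there is no resonance if every block belongs to $\Isc\cup\Ism$ or has dimension one.
\item If $\Isc\cap\Ism=\emptyset$, then a scenario with a critical block is resonant.
\item Deciding resonance for rational matrices is NP-hard, even if $\Isc=\Ism=\{N\}$.
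\end{enumerate}
\end{prop}

\begin{rem}
The upper bound in (ii) is proved in the form $\Res(z^k)\le C\dist(z^0,Z^*)/k$. The iterates converge to a KKT point, so applying this bound from $z^{\lfloor k/2\rfloor}$ gives $\Res(z^k)=o(1/k)$ on each admissible problem. The upper bounds also pass to the objective error of the last iterate, since for $(s,r)\in F(z^k)$ and $z^*\in Z^*$ convexity gives
\[
\ip{\lambda^*}{r}\le f(x^k)-f(x^*)\le\ip{s}{x^k-x^*}+\ip{\lambda^k}{r}.
\]
\end{rem}

\section{Proof of the main result}\label{sec-3}
We first put both methods in a common form. We then prove the bound $O(1/k)$, construct the lower bounds, and assemble the theorems. Assumption~\ref{ass-m} is in force throughout. The first two lemmas hold for all closed proper convex $f_i$ and all $c$.

\begin{lem}\label{lem-form}
There are a matrix $B$ of full column rank and a square matrix $E$ with $E+E^\top\succ0$, both independent of $(f,c)$, such that the sequences
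\[
\zeta^k=B^\top z^k,\qquad p^k=\zeta^{k-1}-\zeta^k,\qquad\bar\zeta^k=\tfrac12(\zeta^{k-1}+\zeta^k)
\]
have the following properties for $k\ge1$.
\begin{enumerate}[\rm(a)]
\item $z^k=\cR(\zeta^{k-1})$ for a $C$-Lipschitz map $\cR$, and $\cR(B^\top z^*)=z^*$ for all $z^*\in Z^*$.
\item There is a point $\tilde z^k=(x^k,\tilde\lambda^k)$ with $\|\tilde z^k-z^k\|\le C\|p^k\|$ and
\begin{equation}\label{eq-form}
Bp^k\in F(\tilde z^k),\qquad\bar\zeta^k=B^\top\tilde z^k+Ep^k .
\end{equation}
\item $C^{-1}\|p^{k+1}\|\le\Res(z^k)\le C\|p^k\|$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $r^k=Ax^k-c$. We begin with (b).

In case (J), let $d=x^{k-1}-x^k$, so that $Ad=r^{k-1}-r^k$. The subproblems give
\[
A^\top(\lambda^{k-1}-\rho r^{k-1})+Dd\in\partial f(x^k).
\]
Set $t=1-\gamma/2$ and
\[
G=D-\frac{\gamma\rho}2A^\top A\succ0,\qquad H=\diag\Big(G,\frac1{\gamma\rho}I\Big),\qquad\tilde\lambda^k=\frac{\lambda^{k-1}+\lambda^k}2-t\rho r^{k-1}.
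\]
Then $H(z^{k-1}-z^k)=(Gd,r^k)\in F(\tilde z^k)$. The vector
\[
\tfrac12(z^{k-1}+z^k)-\tilde z^k=\big(\tfrac12d,\ t\rho(r^k+Ad)\big)
\]
is a fixed linear function of $z^{k-1}-z^k$. Its inner product with $(Gd,r^k)$ equals
\[
\frac12\,d^\top\Big(D-\frac{2+\gamma}4\rho A^\top A\Big)d+t\rho\Big\|r^k+\frac12Ad\Big\|^2,
\]
which is a positive definite form in $(d,r^k)$. So (b) holds with $B=H^{1/2}$.

In case (C), the subproblems give $A_2^\top\lambda^k\in\partial f_2(x_2^k)$ and $A_1^\top(\lambda^k-\rho r^k)\in\partial f_1(x_1^k)$. Define $B$ by $B^\top z=(\lambda-\rho A_1x_1)/\sqrt\rho$. Then $p^k=\sqrt\rho\,r^k$ and $Bp^k=(-\rho A_1^\top r^k,0,r^k)\in F(z^k)$. So (b) holds with $\tilde z^k=z^k$ and $E=\frac12I$.

In both cases $z^k$ is computed from $\zeta^{k-1}$ by affine operations and one evaluation of each resolvent
\[
J_i=(D_i+\partial f_i)^{-1}.
\]
These resolvents are $\|D_i^{-1}\|$-Lipschitz, and both methods leave KKT points fixed. This proves (a).

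The upper bound in (c) follows from (b). For the lower bound, let $(s,r)\in F(z^k)$. Then $z^k$ is a KKT point of the problem with data $(f-\ip s\cdot,\,c+r)$, so the method for that problem leaves it fixed. The change of data shifts the arguments of the resolvents and the multiplier update by $O(\|s\|+\|r\|)$. Hence $\|z^{k+1}-z^k\|\le C\|(s,r)\|$.
\end{proof}

We write $\cT=B^\top\cR$, so that $\zeta^k=\cT(\zeta^{k-1})$.

A point of the graph of $F$ is a pair $(z,g)$ with $z=(x,\lambda)$, $g=(y-A^\top\lambda,Ax-c)$ and $y\in\partial f(x)$. Given two such points, we denote differences by $\Delta$ and define their \emph{separation} $\eta\ge0$ by
\begin{equation}\label{eq-eta}
\eta^2=\ip{\Delta g}{\Delta z}+\|\Delta g\|^2=\sum_{i=1}^N\ip{\Delta x_i}{\Delta y_i}+\|\Delta y-A^\top\Delta\lambda\|^2+\|A\Delta x\|^2 .
\end{equation}
Every term on the right is nonnegative.

\begin{lem}\label{lem-diss}
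Consider two runs of the method on the same problem, and let $\eta$ be the separation of their graph points $(\tilde z^k,Bp^k)$. Then
\begin{equation}\label{eq-diss}
\|\Delta\zeta^{k-1}\|^2-\|\Delta\zeta^k\|^2\ge C^{-1}\big(\eta^2+\|\Delta p^k\|^2\big).
\end{equation}
In particular, $\cT$ is nonexpansive and $\|p^k\|$ is nonincreasing. If $Z^*\ne\emptyset$, then $z^k$ converges to a KKT point and $\Res(z^k)\le C\dist(z^0,Z^*)/\sqrt k$.
\end{lem}

\begin{proof}
By \eqref{eq-form}, the left side of \eqref{eq-diss} equals
\[
2\ip{\Delta p^k}{\Delta\bar\zeta^k}=2\ip{B\Delta p^k}{\Delta\tilde z^k}+2\ip{\Delta p^k}{E\Delta p^k},
\]
which proves \eqref{eq-diss}. Taking the second run constant at $z^*\in Z^*$ gives $\sum_k\|p^k\|^2\le C\|z^0-z^*\|^2$. The rate follows from the monotonicity of $\|p^k\|$ and Lemma~\ref{lem-form}(c).

The sequence $\zeta^k$ is bounded, its cluster points are fixed by $\cT$, and its distance to each fixed point is nonincreasing. Therefore it converges, and so does $z^k=\cR(\zeta^{k-1})$. The limit lies in $Z^*$ because the graph of $F$ is closed.
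\end{proof}

We now use the scenario. For subspaces $V_1,V_2$ of $\R^n$ we have
\begin{equation}\label{eq-lin}
\dist(x,V_1\cap V_2)\le C_{V_1,V_2}\big(\dist(x,V_1)+\dist(x,V_2)\big),
\end{equation}
since both sides are norms on $\R^n/(V_1\cap V_2)$. Only finitely many pairs of subspaces occur below, and all are determined by the scenario.

\begin{lem}\label{lem-near}
For an admissible problem, any two points of the graph of $F$ with separation $\eta$ satisfy
\[
\dist(\Delta x,\cX)+\dist(\Delta y,\cY)\le C\eta,\qquad0\le\ip{\Delta x_i}{\Delta y_i}\le\eta^2\quad(1\le i\le N).
\]
\end{lem}

\begin{proof}
The second claim is contained in \eqref{eq-eta}. Strong convexity gives $\alpha\|\Delta x_{\Isc}\|^2\le\eta^2$, and cocoercivity of Lipschitz gradients gives $\|\Delta y_{\Ism}\|^2\le L\eta^2$. By \eqref{eq-eta}, $\dist(\Delta x,\ker A)\le C\eta$ and $\dist(\Delta y,\ran A^\top)\le\eta$. Now apply \eqref{eq-lin}.
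\end{proof}

The absence of resonance enters only through the next lemma.

\begin{lem}\label{lem-dich}
If the scenario is not resonant, then for all $x,y\in\R^n$,
\[
\max_i\min\{\|x_i\|,\|y_i\|\}\le C\Big(\dist(x,\cX)+\dist(y,\cY)+\max_i|\ip{x_i}{y_i}|^{1/2}\Big).
\]
\end{lem}

\begin{proof}
Suppose not. By homogeneity there are sequences $x^\nu,y^\nu$ for which the bracket is at most $1$ and the left side tends to infinity. After passing to a subsequence, each of the sequences $\|x_i^\nu\|$ and $\|y_i^\nu\|$ is bounded or tends to infinity. Let $J$ be the set of blocks where $x_i^\nu$ is bounded, and $I$ the set where $y_i^\nu$ is bounded. The complement $U$ of $I\cup J$ is nonempty. Put
\[
\cX'=\{u\in\cX:u_J=0\},\qquad\cY'=\{w\in\cY:w_I=0\}.
\]
By \eqref{eq-lin}, $\dist(x^\nu,\cX')$ and $\dist(y^\nu,\cY')$ are bounded.

Along a subsequence, $x_U^\nu/\|x_U^\nu\|$ converges to a unit vector. Since $\|x^\nu_U\|\to\infty$, the limit lies in the subspace $\{u_U:u\in\cX'\}$. Write it as $u_U$ with $u\in\cX'$, and let $U'=\{i\in U:u_i\ne0\}$, which is nonempty. In the same way, along a further subsequence, $y_{U'}^\nu/\|y_{U'}^\nu\|$ converges to a unit vector $w_{U'}$ with $w\in\cY'$.

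For $i\in U'$ we have
\[
\ip{u_i}{w_i}=\lim_{\nu\to\infty}\frac{\ip{x_i^\nu}{y_i^\nu}}{\|x_U^\nu\|\,\|y_{U'}^\nu\|}=0 .
\]
For $i\in J\cup(U\setminus U')$ we have $u_i=0$, and for $i\in I$ we have $w_i=0$. Finally, some $j\in U'$ has $w_j\ne0$, and $u_j\neq0$ by the definition of $U'$. Thus \eqref{eq-res} holds, a contradiction.
\end{proof}

We shall use the following identity twice. For vectors $a^1,a^2,a^3$ and $b^1,b^2,b^3$, with indices taken modulo $3$,
\begin{equation}\label{eq-cyc}
\sum_{l=1}^3\ip{b^l+b^{l+1}}{a^l-a^{l+1}}=\ip{b^3-b^1}{a^2-a^1}-\ip{b^2-b^1}{a^3-a^1}.
\end{equation}
Both sides are invariant under translations of $a$ and of $b$, and the identity is immediate when $a^1=b^1=0$.

\begin{prop}\label{prop-tri}
Suppose that the scenario is not resonant and the problem is admissible. Take three points of the graph of $F$, and let $\eta^2$ be the sum of their three squared separations. Let $\Delta_1$ denote the second point minus the first, and $\Delta_2$ the third minus the first. Then
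\[
\Omega:=\ip{\Delta_2g}{\Delta_1z}-\ip{\Delta_1g}{\Delta_2z}\qquad\text{satisfies}\qquad|\Omega|\le C\eta^2 .
\]
\end{prop}

\begin{proof}
Fix a block $i$. By Lemmas~\ref{lem-near} and~\ref{lem-dich}, each side of the triangle satisfies $\|\Delta x_i\|\le C\eta$ or $\|\Delta y_i\|\le C\eta$. Two of the three sides satisfy the same alternative. The third then satisfies it as well, with $2C$ in place of $C$. So the blocks can be partitioned into sets $I$ and $J$ such that
\begin{equation}\label{eq-split}
\|\Delta y_I\|\le C\eta\quad\text{and}\quad\|\Delta x_J\|\le C\eta\qquad\text{on all three sides.}
\end{equation}

Put $\omega_i=\ip{\Delta_2y_i}{\Delta_1x_i}-\ip{\Delta_1y_i}{\Delta_2x_i}$. The definition of $F$ gives
\begin{equation}\label{eq-Omega}
\Omega=\sum_{i=1}^N\omega_i-2\ip{A^\top\Delta_2\lambda}{\Delta_1x}+2\ip{A^\top\Delta_1\lambda}{\Delta_2x}.
\end{equation}
Let $v=A^\top\Delta_2\lambda$. We have $\|v-\Delta_2y\|\le\eta$, so $\|v_I\|\le C\eta$. By \eqref{eq-lin} there is $w\in\ran A^\top$ with $w_I=0$ and $\|v-w\|\le C\eta$. Since $v-w$ is orthogonal to $\ker A$,
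\[
|\ip{v-w}{\Delta_1x}|\le\|v-w\|\dist(\Delta_1x,\ker A)\le C\eta^2 .
\]
Moreover $\ip w{\Delta_1x}=\ip{w_J}{\Delta_1x_J}$ and $\|w_J-\Delta_2y_J\|\le C\eta$. Using \eqref{eq-split} we obtain
\[
\ip{A^\top\Delta_2\lambda}{\Delta_1x}=\ip{\Delta_2y_J}{\Delta_1x_J}+O(\eta^2).
\]
The same holds with $\Delta_1$ and $\Delta_2$ exchanged. Hence \eqref{eq-Omega} becomes
\begin{equation}\label{eq-Omega2}
\Omega=\sum_{i\in I}\omega_i-\sum_{i\in J}\omega_i+O(\eta^2).
\end{equation}

It remains to bound the $\omega_i$. If $b\in\partial f_i(a)$ and $b'\in\partial f_i(a')$, then $f_i(a)-f_i(a')$ lies between $\ip{b'}{a-a'}$ and $\ip b{a-a'}$. Therefore
\[
\big|\ip{b+b'}{a-a'}-2\big(f_i(a)-f_i(a')\big)\big|\le\ip{b-b'}{a-a'}.
\]
When we sum around the triangle, the function values cancel. By \eqref{eq-cyc}, $|\omega_i|$ is thus at most the sum of $\ip{\Delta x_i}{\Delta y_i}$ over the three sides. So $\sum_i|\omega_i|\le\eta^2$, and \eqref{eq-Omega2} completes the proof.
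\end{proof}

\begin{prop}\label{prop-rate}
If the scenario is not resonant, then $\Res(z^k)\le C\dist(z^0,Z^*)/k$ for every admissible problem and every $k\ge1$.
\end{prop}

\begin{proof}
Fix $z^*\in Z^*$. Put $R=\|\zeta^0-B^\top z^*\|$ and $v_k=\|p^k\|$. All $\zeta^k$ and $\bar\zeta^k$ lie within distance $R$ of $B^\top z^*$, and $v_k$ is nonincreasing with $v_1\le2R$. For $j,l\ge1$ define
\[
\cD(j,l)=\|\zeta^{j-1}-\zeta^{l-1}\|^2-\|\zeta^j-\zeta^l\|^2,\qquad W(j,l)=\ip{p^j+p^l}{\bar\zeta^j-\bar\zeta^l}.
\]

\emph{Step 1: $W$ is almost additive.} Apply \eqref{eq-diss} to the runs that start at $z^{j-1}$ and $z^{l-1}$. It shows that $C\cD(j,l)$ bounds both $\|p^j-p^l\|^2$ and the squared separation of $(\tilde z^j,Bp^j)$ and $(\tilde z^l,Bp^l)$. By \eqref{eq-cyc},
\[
W(i,j)+W(j,l)-W(i,l)=\ip{p^l-p^i}{\bar\zeta^j-\bar\zeta^i}-\ip{p^j-p^i}{\bar\zeta^l-\bar\zeta^i}.
\]
Substitute $\bar\zeta=B^\top\tilde z+Ep$. The right side becomes the quantity $\Omega$ of the three graph points, plus a term of size at most $2\|E\|\,\|p^j-p^i\|\,\|p^l-p^i\|$. By Proposition~\ref{prop-tri} there is an integer $\Gamma\ge1$, depending only on the scenario and the parameters, such that
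\begin{equation}\label{eq-add}
W(i,j)+W(j,l)\le W(i,l)+\Gamma\big(\cD(i,j)+\cD(j,l)+\cD(i,l)\big).
\end{equation}
Since $\bar\zeta^j-\bar\zeta^{j+1}=\frac12(p^j+p^{j+1})$, we also have, after enlarging $\Gamma$,
\begin{equation}\label{eq-unit}
W(j,j+1)=v_j^2+v_{j+1}^2-\tfrac12\|p^j-p^{j+1}\|^2\ge2v_{j+1}^2-\Gamma\cD(j,j+1).
\end{equation}

\emph{Step 2: dyadic summation.} Let $h=2^a$. Bisect $[j,j+h]$ repeatedly down to unit intervals. Apply \eqref{eq-add} at every bisection and \eqref{eq-unit} on every unit interval. Each dyadic interval contributes its $\cD$ at most twice, so
\begin{equation}\label{eq-dyadic}
2\sum_{l=j+1}^{j+h}v_l^2\le W(j,j+h)+2\Gamma\sum_{b=0}^a\ \sum_{t=0}^{h/2^b-1}\cD\big(j+t2^b,\,j+(t+1)2^b\big).
\end{equation}
We sum this over $j=k,\dots,k+M-1$, where $M\geq1$. For fixed $b$ and $t$, the terms $\cD$ telescope in $j$, and their sum is at most
\[
\big\|\zeta^{k-1+t2^b}-\zeta^{k-1+(t+1)2^b}\big\|^2\le4^bv_k^2 .
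\]
Summing over $t$ and $b$ gives at most $2h^2v_k^2$. Also $W(j,j+h)\le4Rv_k$, and the left side of \eqref{eq-dyadic} is at least $2hv_{k+M+h}^2$. Dividing by $2Mh$, we get
\begin{equation}\label{eq-half}
v_{k+M+h}^2\le\frac{2Rv_k}h+\frac{2\Gamma h}Mv_k^2 .
\end{equation}

\emph{Step 3: iteration.} Suppose that $v_k\le2^{1-\ell}R$ for an integer $\ell\ge0$. Take $h=2^{\ell+3}$ and $M=16\Gamma h$. Each term on the right of \eqref{eq-half} is then at most $\frac18(2^{1-\ell}R)^2$, so $v_{k+17\Gamma h}\le2^{-\ell}R$. By induction,
\[
v_k\le2^{1-\ell}R\qquad\text{for }k\ge k_\ell:=1+136\,\Gamma(2^\ell-1).
\]
If $k_\ell\le k<k_{\ell+1}$, then $k\le272\,\Gamma2^\ell$, and so $v_k\le544\,\Gamma R/k$. Lemma~\ref{lem-form}(c) finishes the proof.
\end{proof}

We turn to the lower bounds. All examples have $c=0$ and $0\in Z^*$. We shall use the following observation. If the resolvents of a problem with $c=0$ are linear, then its iteration map $\cT_0$ is a linear contraction. A linear contraction and its transpose have the same fixed vectors. Hence $V=\ker(I-\cT_0)$ and $V^\perp$ are both invariant, and \eqref{eq-diss} gives
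\begin{equation}\label{eq-gap}
\tau:=\|\cT_0|_{V^\perp}\|<1 .
\end{equation}

\begin{lem}\label{lem-flat}
If $\cX\ne\{0\}$ or $\cY\ne\{0\}$, then $\cE_k\ge1/(Ck)$ for all $k\geq1$, and the conclusion of Theorem~\ref{thm-linear}{\rm(b)} holds.
\end{lem}

\begin{proof}
Let $q\ge1$ and $0<\varepsilon\le\min\{L,1/\alpha\}/q$. In this proof, constants may depend on $q$. In any dimension, put
\[
\phi(\xi)=\varepsilon\int_0^{\|\xi\|}\min\{t^q,t\}\,dt .
\]
This function is convex. Its gradient is $q\varepsilon$-Lipschitz, vanishes only at $0$, and satisfies $\|\nabla\phi(\xi)\|\le\varepsilon\|\xi\|^q$. Its conjugate $\phi^*$ is $1/(q\varepsilon)$-strongly convex. We define an objective $f$, a comparison objective $f^0$ and a unit vector $\hat z$ as follows.

\emph{Case 1: $\cX\neq\{0\}$.} Take a unit vector $u\in\cX$ and $\hat z=(u,0)$. For $i\in\Isc$ let $f_i=f_i^0=\frac\alpha2\|\cdot\|^2$. For the other blocks let $f_i=\phi$ and $f_i^0=0$.

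\emph{Case 2: $\cY\neq\{0\}$.} Take a unit vector $\mu\in\ran A$ with $0\neq w=A^\top\mu\in\cY$, and $\hat z=(0,\mu)$. For $i\in\Ism$ let $f_i=f_i^0=\frac\alpha2\|\cdot\|^2$. For the other blocks let $f_i=\phi^*$, and let $f_i^0$ be the indicator function of $\{0\}$.

In both cases $f$ has the unique minimizer $0$ and $\partial f(0)=\{0\}$. So $Z^*=\{0\}\times\ker A^\top$, and $(f,0)$ is admissible. The point $\hat z$ is a KKT point for $f^0$, whose resolvents $J_i^0$ and maps $\cR_0,\cT_0$ are linear.

Consider a block with $f_i\ne f_i^0$, and let $\xi=J_i(b)$, so that $\|\xi\|\le C\|b\|$. The difference $\xi-J_i^0(b)$ equals $-D_i^{-1}\nabla\phi(\xi)$ in Case~1 and $\nabla\phi(b-D_i\xi)$ in Case~2. Its norm is at most $C\varepsilon\|b\|^q$ in both cases. Consequently, with $C$ independent of $\varepsilon$,
\begin{equation}\label{eq-pert}
\|\cR(\zeta)-\cR_0\zeta\|+\|\cT(\zeta)-\cT_0\zeta\|\le C\varepsilon\|\zeta\|^q .
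\end{equation}

\emph{The worst-case bound.} Take $q=1$, $z^0=\hat z$ and $\varepsilon=\varepsilon_0/k$. By \eqref{eq-pert}, $\|p^1\|\le C\varepsilon$, and hence $\|\zeta^{k-1}-\zeta^0\|\le C\varepsilon_0$. Lemma~\ref{lem-form}(a) and \eqref{eq-pert} then give $\|z^k-\hat z\|\le C\varepsilon_0$. Here $f$ is quadratic, so $F(z^k)$ is a single point $(s,r)$. In Case~1,
\[
\ip su=\varepsilon\ip{x^k}u=\varepsilon\big(1+O(\varepsilon_0)\big).
\]
In Case~2 we have $x_i^k=\varepsilon(A^\top\lambda^k+s)_i$ for $i\notin\Ism$, and $\ip\mu r=\ip w{x^k}$. Therefore
\[
\ip\mu r-\varepsilon\ip ws=\varepsilon\ip w{A^\top\lambda^k}=\varepsilon\big(\|w\|^2+O(\varepsilon_0)\big).
\]
For a small $\varepsilon_0$ independent of $k$, either identity gives $\Res(z^k)\ge1/(Ck)$.

\emph{A single slow problem.} Given $\delta>0$, fix $q>1+1/\delta$ and any allowed $\varepsilon$. Start at $z^0=t\hat z$ with $t>0$ small. The multipliers remain in $\ran A$. Thus $\dist(z^k,Z^*)=\|z^k\|$, and $z^k\to0$ by Lemma~\ref{lem-diss}. Also $\|\zeta^k\|\le\|\zeta^0\|$.

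Write $\zeta^k=a^k+b^k$ with $a^k\in V$ and $b^k\in V^\perp$. We have $b^0=0$, and $a^0\ne0$ because $\cR_0\zeta^0=z^0\neq0$. Suppose that $\|b^k\|\le\|a^k\|$. If $t$ is small enough, \eqref{eq-pert} gives
\[
\|\zeta^{k+1}-\cT_0\zeta^k\|\le C_1\|a^k\|^q\le\frac{1-\tau}2\|a^k\|
\]
with $C_1$ independent of $k$ and $t$. By \eqref{eq-gap},
\[
\|b^{k+1}\|\le\frac{1+\tau}2\|a^k\|\le\|a^k\|-C_1\|a^k\|^q\le\|a^{k+1}\| .
\]
So these inequalities hold for all $k$. Since $C_1\|a^k\|^{q-1}\le\frac12$, the last one implies $\|a^{k+1}\|^{1-q}\le\|a^k\|^{1-q}+C_2$ for a constant $C_2$. It follows that $\inf_{k\ge1}k^{1/(q-1)}\|\zeta^k\|>0$. As $1/(q-1)<\delta$, this proves the claim about the distance.

If $k^{1+\delta}\Res(z^k)$ were bounded, Lemma~\ref{lem-form}(c) and $\|\zeta^k\|\le\sum_{j>k}\|p^j\|$ would show that $k^\delta\|\zeta^k\|$ is bounded. This contradicts the lower bound just obtained.
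\end{proof}

\begin{lem}\label{lem-res}
If the scenario is resonant, then $\cE_k\ge1/(C\sqrt k)$ for all $k\ge1$.
\end{lem}

\begin{proof}
Let $u$, $w=A^\top\mu$ and $j$ satisfy \eqref{eq-res}. Then $j\notin\Isc\cup\Ism$. Writing $\iota$ for an indicator function, define for $\theta\in\R$
\[
f_i^\theta=\begin{cases}
\frac\alpha2\|\cdot\|^2,&i\in\Ism\cap\Isc,\\
0,&i\in\Ism\setminus\Isc,\\
\iota_{\R u_i},&i\notin\Ism,\ i\ne j,\\
\iota_{\R(u_j+\theta w_j)},&i=j .
\end{cases}
\]
These problems are admissible, because $\R u_i=\{0\}$ for $i\in\Isc$. Their resolvents are linear. The only one that depends on $\theta$ is $J_j=ee^\top/(e^\top D_je)$, where $e=u_j+\theta w_j\neq0$. Hence the iteration matrix $\cT_\theta$ depends smoothly on $\theta$.

Put $Q_\theta=I-\cT_\theta$ and $V=\ker Q_0$. With respect to $V\oplus V^\perp$,
\[
Q_\theta=\begin{pmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{pmatrix}
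=\begin{pmatrix}\theta K+O(\theta^2)&O(\theta)\\O(\theta)&Q_0|_{V^\perp}+O(\theta)\end{pmatrix}
\]
for some linear map $K$ on $V$, and $Q_0|_{V^\perp}$ is invertible by \eqref{eq-gap}. Nonexpansiveness gives $\ip v{Q_\theta v}\ge0$ for both signs of $\theta$. Therefore $\ip v{Kv}=0$ on $V$, that is, $K$ is skew-symmetric.

We claim that $K\ne0$. For $\theta=0$, both $(u,0)$ and $(0,\mu)$ are KKT points, the latter because $w_i\perp u_i$ and $w_{\Ism}=0$. So $a=B^\top(u,0)$ and $b=B^\top(0,\mu)$ belong to $V$. Perform one step for $f^\theta$ from $z^0=(u,0)$. By \eqref{eq-form},
\[
\ip b{Q_\theta a}=\ip{(0,\mu)}{Bp^1}=\ip\mu{Ax^1}=\sum_{i=1}^N\ip{w_i}{x_i^1}.
\]
The terms with $i\ne j$ vanish, since $w_i=0$ or $x_i^1\in\R u_i$. Also $x_j^1=(1+O(\theta))(u_j+\theta w_j)$, because $x^1=u$ when $\theta=0$. Thus $\ip b{Ka}=\|w_j\|^2\ne0$.

By the implicit function theorem, the equation
\[
Q_{21}+Q_{22}Y=Y(Q_{11}+Q_{12}Y)
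\]
has a solution $Y=O(\theta)$ for small $\theta$. The subspace $\{v+Yv:v\in V\}$ is then invariant under $Q_\theta$. In the coordinate $v$, the map $Q_\theta$ acts on it as
\[
M_\theta=Q_{11}+Q_{12}Y=\theta K+O(\theta^2).
\]
Since $K$ is skew-symmetric, $\|(I-M_\theta)v\|\ge(1-C\theta^2)\|v\|$ for all $v\in V$.

Fix a unit vector $v\in V$ with $Kv\ne0$. As $B^\top$ is surjective, we can choose $z^0$ with $\zeta^0=v+Yv$ and $\|z^0\|\le C$. The $V$-component of $p^{k+1}=\cT_\theta^kQ_\theta\zeta^0$ is $(I-M_\theta)^kM_\theta v$. Taking $\theta=\theta_0/\sqrt k$ with a small $\theta_0>0$ independent of $k$, we get
\[
\|p^{k+1}\|\ge(1-C\theta^2)^k\big(\theta\|Kv\|-C\theta^2\big)\ge\frac{\theta_0\|Kv\|}{4\sqrt k}.
\]
The iteration is linear, so we may rescale $z^0$ to have norm at most $1$. Lemma~\ref{lem-form}(c) gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-linear}]
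Part (b) is contained in Lemma~\ref{lem-flat}. For (a), note that $Z^*$ is invariant under translation by $\{0\}\times\ker A^\top$. Hence the nearest KKT point satisfies $\lambda^0-\lambda^*\in\ran A$. Since $c\in\ran A$, we have $\lambda^k-\lambda^*\in\ran A$ for all $k$.

Let $\eta$ be the separation of $(\tilde z^k,Bp^k)$ and $(z^*,0)$. Lemma~\ref{lem-near} with $\cX=\cY=\{0\}$ and \eqref{eq-eta} give
\[
\|x^k-x^*\|+\|A^\top(\tilde\lambda^k-\lambda^*)\|\le C\eta .
\]
The map $A^\top$ is injective on $\ran A$, and $\|\tilde\lambda^k-\lambda^k\|\le C\|p^k\|$. Therefore $\|z^k-z^*\|\le C(\eta+\|p^k\|)$. With $\zeta^*=B^\top z^*$, inequality \eqref{eq-diss} now yields
\[
\|\zeta^{k-1}-\zeta^*\|^2\ge(1+C^{-1})\|\zeta^k-\zeta^*\|^2 .
\]
The claim follows from Lemma~\ref{lem-form}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Part (i) follows from Theorem~\ref{thm-linear}(a) and Lemma~\ref{lem-form}(c). Part (ii) combines Proposition~\ref{prop-rate} and Lemma~\ref{lem-flat}. Part (iii) combines Lemmas~\ref{lem-diss} and~\ref{lem-res}.
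\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-test}]
(a) In \eqref{eq-res}, the vectors $u_j$ and $w_j$ are nonzero and orthogonal, so $n_j\ge2$ and $j$ is critical. A critical block belongs to neither $\Isc$ nor $\Ism$.

(b) Let $j$ be critical. List the columns of the blocks outside $\Isc\cup\Ism\cup\{j\}$ as $a_1,\dots,a_h$. For $0\le l\le h$, put
\[
U_l=\ran A_{\Ism}+\operatorname{span}\{a_1,\dots,a_l\},\qquad V_l=\{\xi\in\R^{n_j}:A_j\xi\in U_l\}.
\]
Every $u\in\cX$ has $u_j\in V_h$, and every $w\in\cY$ has $w_j\perp V_0$. Thus $V_h\ne\{0\}$ and $V_0\ne\R^{n_j}$. The dimension of $V_l$ grows by at most one at each step, and $n_j\ge2$. So some $V_l$ is neither $\{0\}$ nor $\R^{n_j}$.

A nonzero $u_j\in V_l$ extends to a vector $u\in\ker A$ supported on block $j$, the blocks in $\Ism$ and the coordinates of $a_1,\dots,a_l$. Since $\Isc\cap\Ism=\emptyset$, we have $u\in\cX$. Since $\ran A_j\not\subset U_l$, there is $\mu\perp U_l$ with $A_j^\top\mu\ne0$, and then $w=A^\top\mu\in\cY$. Outside block $j$, the coordinate supports of $u$ and $w$ are disjoint. As $\ip uw=0$, we also have $\ip{u_j}{w_j}=0$. This is \eqref{eq-res}.

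(c) We reduce from the NP-complete problem \textsc{Partition} \cite{Karp}: given $a\in\mathbb Z^d$ with $d\ge2$, decide whether $a^\top\xi=0$ for some $\xi\in\{-1,1\}^d$. Consider the following bilinear equations in $\xi,v\in\R^d$:
\[
\xi_hv_l-\xi_lv_h=0\quad(h<l),\qquad\xi_lv_l-\xi_1v_1=0\quad(l\ge2),\qquad(a^\top\xi)v_1=0 .
\]
For nonzero $\xi$ and $v$, they say that $v$ is a multiple of $\xi$, that all $|\xi_l|$ are equal, and that $a^\top\xi=0$. So a solution with $\xi,v\neq0$ exists exactly for the positive instances.

Write the equations as $\xi^\top M_iv=0$ for $1\le i\le N-2$, and put $M_{N-1}=-\sum_{i\le N-2}M_i$. The subspaces
\[
X=\{(\xi,\dots,\xi):\xi\in\R^d\},\qquad Y=\{(M_1v,\dots,M_{N-1}v):v\in\R^d\}
\]
of $(\R^d)^{N-1}$ are orthogonal. Let $[A_1\ \cdots\ A_{N-1}]$ be the orthogonal projector onto $X^\perp$, and let $A_N$ be the orthogonal projector onto $Y^\perp$. These rational matrices can be computed in polynomial time. For $\Isc=\Ism=\{N\}$ we obtain $\cX=X\times\{0\}$ and, since $Y\subset X^\perp$, also $\cY=Y\times\{0\}$. If $v\ne0$, then $M_iv\ne0$ for some equation in the first group. Hence the scenario is resonant if and only if the bilinear equations have a solution with $\xi,v\ne0$.
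\end{proof}

\section{Examples}\label{sec-4}
Resonance requires both $\cX\ne\{0\}$ and $\cY\neq\{0\}$. So the rate is geometric if both \eqref{R1} and \eqref{R2} hold, and it has order $1/k$ if exactly one holds. Only the case in which both fail needs further examination.

\subsection{The Matrices of the LCQP Model}
One experiment in \cite{CC} uses $N=10$, $m=100$, $n_i=60$ and independent Gaussian entries. Almost surely, any $100$ columns of $A$ are linearly independent. Then \eqref{R1} means $|\Isc|\ge9$, and \eqref{R2} means $|\Ism|\ge2$. Thus nine strongly convex blocks and two smooth blocks are necessary and sufficient for linear convergence on all admissible problems.

Suppose that both conditions fail, and take $0\neq u\in\cX$. This vector is nonzero in at least two blocks, hence in a block $j\notin\Ism$. On $\cY$, the map $w\mapsto w_j$ has rank
\[
\rank[A_{\Ism}\ A_j]-\rank A_{\Ism}\ge40 .
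\]
It therefore remains nonzero on the subspace defined by the ten equations $\ip{u_i}{w_i}=0$. The scenario is resonant, and $\cE_k$ has order $1/\sqrt k$.

\subsection{The Optimal Resource Allocation Problem}
Let $N\geq2$ agents share $d$ resources, so that $A_i=I_d$. Condition \eqref{R1} means $|\Isc|\ge N-1$, and \eqref{R2} means $\Ism\ne\emptyset$. So linear convergence is guaranteed exactly when at most one cost is not required to be strongly convex and at least one is required to be smooth.

When both conditions fail, the rate depends on $d$. For $d=1$, the case tested in \cite{CC}, there is no resonance and the order is $1/k$. For $d\ge2$, let $e_1,e_2$ be the first two coordinate vectors. Let $u$ equal $e_1$ and $-e_1$ on two blocks outside $\Isc$ and vanish elsewhere, and let $w=(e_2,\dots,e_2)$. Then \eqref{eq-res} holds, and the order is $1/\sqrt k$.

\subsection{Two Blocks}
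Let $N=2$, let $A_1$ and $A_2$ have full column rank, and let $\max\{n_1,n_2\}\ge2$. Suppose that both rank conditions fail. Then $\Isc=\emptyset$ and $\ran A_1\cap\ran A_2\ne\{0\}$, and every nonzero $u\in\cX$ is nonzero in both blocks.

If $\Ism=\emptyset$, any block of dimension at least two is critical. Otherwise we may assume that $\Ism=\{2\}$. Then $\ran A_1\not\subset\ran A_2$, which forces $n_1\ge2$, and block $1$ is critical. In either case the scenario is resonant by Proposition~\ref{prop-test}(b).

Hence, for these matrices and every $\rho>0$, the worst-case residual of the classical ADMM decays geometrically, has order $1/k$, or has order $1/\sqrt k$, according as both, exactly one, or neither of \eqref{R1} and \eqref{R2} hold.

\section{Conclusion}\label{sec-5}
Under Assumption~\ref{ass-m}, every assignment of strong convexity and smoothness to the blocks leads to one of three worst-case rates for the KKT residual. Two rank conditions characterize linear convergence, and resonance separates the order $1/k$ from the order $1/\sqrt k$. The case that occurs does not depend on $\rho$, $\gamma$ or the $P_i$.

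Two questions remain. The constant in the bound $O(1/k)$ comes from a compactness argument, and we do not have an explicit estimate for it in terms of $A$. Also, the resonant examples depend on $k$, and we have not determined the slowest asymptotic rate of a single problem in a resonant scenario.

\end{document}
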